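\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\bS}{\mathbb S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Structured distances to singularity for complex matrix pencils:\\ size-independent convergence and additive approximation schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the distance $\delta$, measured with spectral norms, from a complex $n\times n$ pencil $A+sE$ to the complex singular pencils of the same structure. The pencil may be unstructured, (skew-)Hermitian, (skew-)symmetric, even, odd or palindromic. The distance to a common null space is the first of the upper bounds $\delta_0\ge\delta_1\ge\dots\ge\delta$, where $\delta_m$ is the distance to the pencils of that structure with a polynomial null vector of degree at most $m$. We prove that
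\[
\delta_m^2-\delta^2\le C\,\frac{\ln^2m}{m}\,\|[A\ \ E]\|^2\qquad(m\ge2)
\]
with an absolute constant $C$. The rate does not depend on $n$ and is optimal up to the logarithmic factor. It follows that, for every fixed $\varepsilon>0$, the structured distance to singularity can be computed with additive error $\varepsilon\|[A\ \ E]\|$ in deterministic polynomial time. In exact arithmetic, a randomized algorithm reaches this accuracy with $O_\varepsilon(\ln n)$ matrix-vector products.
\end{abstract}

\noindent\textbf{Keywords:} structured matrix pencils, distance to singularity, distance to a common null space, minimal indices, approximation scheme

\section{Introduction}

A pencil $L(s)=A+sE$ with $A,E\in\C^{n,n}$ is \emph{singular} if its determinant vanishes identically. In that case the differential-algebraic equation $E\dot x+Ax=f$ is ill-posed, and the distance from a given pencil to the singular ones measures the margin of well-posedness. When $(A,E)$ belongs to a class $\bS$ defined by a symmetry, the perturbations are usually required to lie in $\bS$ too. The resulting quantity is the \emph{structured distance to singularity} $\delta^\bS(A,E)$.

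Computing this distance has been a problem since the work of Byers, He and Mehrmann~\cite{BHM}, who gave several characterizations and bounds in the unstructured case. Later methods use gradient flows~\cite{GLM,GG}, convolution matrices~\cite{DB}, Riemannian optimization~\cite{DNN} and generic factorizations~\cite{DDH,DDDG}; see the survey~\cite{NP}. They treat nonconvex problems by local optimization and give no guarantee on the gap to the global minimum. Dissipative Hamiltonian pencils are a special case, because they can be singular only through a common null vector of the coefficients~\cite{MMW,BMPS}. They are not considered here.

Prajapati and Sharma~\cite{PS} measure perturbations by $\sqrt{\|\Delta_A\|^2+\|\Delta_E\|^2}$, with spectral norms. For the main symmetry classes they derive formulas for the \emph{structured distance to a common null space} $\delta_0^\bS(A,E)$, which bounds $\delta^\bS(A,E)$ from above. They also obtain lower bounds from eigenvalue backward errors. Their upper bound can miss by as much as the norm of the pencil, since a singular pencil need not have a constant null vector. The natural remedy is to admit polynomial null vectors of degree at most $m$. This gives the exact distance for $m=n-1$, but also an optimization problem as hard as the original one. We ask whether a degree that does not grow with $n$ is enough for a prescribed accuracy, and we show that it is.

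\subsection{Contribution and outline of the paper}

Section~\ref{sec:prel} defines the structures and the distances $\delta_m^\bS$ to a null vector of degree at most $m$. Section~\ref{sec:formula} expresses $\delta_m^\bS$ as a minimum over pairs of subspaces of dimension at most $m+1$.

Section~\ref{sec:reduction} contains the central argument. It shrinks such a pair of subspaces, one dimension at a time, while keeping the spectral norm of the accumulated error under control. The main result follows in Section~\ref{sec:main}: for every structure considered, every $n$ and every $m\ge2$,
\[
\delta^\bS(A,E)^2\le\delta_m^\bS(A,E)^2\le\delta^\bS(A,E)^2+8000\,\frac{\ln^2m}{m}\,\|[A\ \ E]\|^2 .
\]
Explicit examples show that the error term cannot be replaced by $o(1/m)\|[A\ \ E]\|^2$.

In Section~\ref{sec:alg} we deduce two algorithms that determine $\delta^\bS(A,E)$ within $\varepsilon\|[A\ \ E]\|$. For fixed $\varepsilon$, the first runs in polynomial time in the bit model. The second is randomized, works in exact arithmetic and needs $O_\varepsilon(\ln n)$ matrix-vector products. To our knowledge, no polynomial-time method with such a guarantee was known, even without structure. The error is additive, and the dependence on $\varepsilon$ makes both algorithms of theoretical interest only.

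Sorting singular pencils by the degree of a null vector is a known idea~\cite{BHM,DB,DNN}; the size-independent rate is the new point. Cutting a long chain of vectors into short ones by a small perturbation is a classical theme of operator approximation~\cite{Berg,Her}, although we use no result from that theory. Controlling rank-one updates by a spectral potential follows the approach of~\cite{BSS}.

\section{Notation and preliminaries}\label{sec:prel}

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\preceq$ is the order on Hermitian matrices. We write $P_V$ for the orthogonal projection onto a subspace $V$. If $U\subseteq V$, then $V\ominus U$ is the orthogonal complement of $U$ in $V$. The space of homogeneous complex polynomials of degree $d$ in two variables $\xi_1,\xi_2$ is $\cH_d$. A \emph{null vector} of $L(s)$ is a nonzero vector polynomial $x(s)$ with $L(s)x(s)=0$.

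\begin{definition}\label{def:S}
Let $\star\in\{*,T\}$. Throughout, $\bS$ is one of the following sets.
\begin{enumerate}
\item[(U)] The set $(\C^{n,n})^2$ of all pairs.
\item[(S)] The pairs with $A^\star=\sigma_AA$ and $E^\star=\sigma_EE$, for fixed signs $\sigma_A,\sigma_E\in\{1,-1\}$. These give the Hermitian, skew-Hermitian, symmetric, skew-symmetric, $\star$-even and $\star$-odd pencils.
\item[(P)] The pairs with $E=A^\star$, which give the $\star$-palindromic pencils.
\end{enumerate}
\end{definition}

\begin{definition}
Let $(A,E)\in\bS$. The \emph{structured distance to singularity} $\delta^\bS(A,E)$ is the infimum of
\[
\sqrt{\|\Delta_A\|^2+\|\Delta_E\|^2}
\]
over all $(\Delta_A,\Delta_E)\in\bS$ for which $(A-\Delta_A)+s(E-\Delta_E)$ is singular. For $m\ge0$, the distance $\delta_m^\bS(A,E)$ is the same infimum over those $(\Delta_A,\Delta_E)\in\bS$ for which this pencil has a null vector of degree at most $m$.
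\end{definition}

We use four known results. The first comes from Kronecker's theory. Its second part says that a $(j+1)\times j$ pencil of full column rank at every point, including infinity, is a single Kronecker block.

\begin{lemma}[{\cite[Chapter XII]{Gan}}]\label{lem:kron}
\
\begin{enumerate}
\item[(i)] If $x(s)=\sum_{i=0}^kx_is^i$ is a null vector of $A+sE$ of least degree, then $x_0,\dots,x_k$ are linearly independent, and so are $Ex_0,\dots,Ex_{k-1}$.
\item[(ii)] Let $B_1,B_2\in\C^{j+1,j}$ be such that $u_1B_1+u_2B_2$ is injective for every nonzero $u\in\C^2$. Then there are linear isomorphisms $\varphi:\cH_{j-1}\to\C^j$ and $\psi:\cH_j\to\C^{j+1}$ with $B_i\varphi(h)=\psi(\xi_ih)$ for $i=1,2$ and all $h\in\cH_{j-1}$.
\end{enumerate}
\end{lemma}

Part (i) implies that $\delta_m^\bS=\delta^\bS$ for $m\ge n-1$.

\begin{lemma}[\cite{Par}]\label{lem:parrott}
Let $X,Z\in\C^{n,r}$ have orthonormal columns, and let $R\in\C^{n,r}$ and $S\in\C^{r,n}$ satisfy $Z^*R=SX$. Then there is $\Delta\in\C^{n,n}$ with $\Delta X=R$, $Z^*\Delta=S$ and $\|\Delta\|=\max\{\|R\|,\|S\|\}$.
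\end{lemma}

\begin{lemma}[{\cite[Theorem 1.2 and Corollary 1.6]{GP}}]\label{lem:GP}
Whether $q$ equations of degree at most two with integer coefficients have a common solution in $\R^D$, $D\ge2$, can be decided in time $D^{O(q)}$ times a polynomial in the length of the input.
\end{lemma}

\begin{lemma}[\cite{KW}]\label{lem:power}
Let $B$ be a real positive semidefinite matrix of order $D$, and let $\eta,\rho\in(0,1/2)$. From a Gaussian starting vector, $O(\eta^{-1}\ln(D/\rho))$ steps of the power method give, with probability at least $1-\rho$, a unit vector $u$ with $u^TBu\ge(1-\eta)\lambda_{\max}(B)$.
\end{lemma}

\section{Structured distances to a null vector of bounded degree}\label{sec:formula}

For $k\ge0$, let $\cX_k^\bS$ be the set of pairs $(X,Y)\in\C^{n,k+1}\times\C^{n,k}$ such that
\begin{equation}\label{eq:constr}
X^*X=I,\qquad Y^*Y=I,\qquad\text{and, in cases (S) and (P),}\quad X^\star Y=0 .
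\end{equation}
For $k=0$ the matrix $Y$ is void. Define
\[
a(X,Y)=\lambda_{\max}\big(X^*A^*(I-YY^*)AX\big),\qquad b(X,Y)=\lambda_{\max}\big(X^*E^*(I-YY^*)EX\big),
\]
and put $g=a+b$ in cases (U) and (S), and $g=2\max\{a,b\}$ in case (P). On $\cX_k^\bS$ we have $a=\|(I-YY^*)AX\|^2$ and $b=\|(I-YY^*)EX\|^2$.

The next lemma identifies the subspaces that belong to a null vector.

\begin{lemma}\label{lem:subspaces}
Let $(A,E)\in\bS$. The pencil $L(s)=A+sE$ has a null vector of degree at most $m$ if and only if, for some $k\le m$ and some $(X,Y)\in\cX_k^\bS$, the columns of $AX$ and $EX$ lie in the range of $Y$.
\end{lemma}

\begin{proof}
Suppose that $(X,Y)$ exists. Multiplication by $L(s)$ maps the polynomials of degree at most $k$ with coefficients in the range of $X$ to the polynomials of degree at most $k+1$ with coefficients in the range of $Y$. These spaces have dimensions $(k+1)^2$ and $k(k+2)$, so the map has a nontrivial kernel.

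Conversely, let $x(s)=\sum_{i=0}^kx_is^i$ be a null vector of least degree. With $x_{-1}=x_{k+1}=0$ we have
\begin{equation}\label{eq:chain}
Ax_i+Ex_{i-1}=0,\qquad i=0,\dots,k+1 .
\end{equation}
By Lemma~\ref{lem:kron}(i), we can take $X$ and $Y$ to be orthonormal bases of the spans of $x_0,\dots,x_k$ and of $Ex_0,\dots,Ex_{k-1}$. By~\eqref{eq:chain}, the columns of $AX$ and $EX$ lie in the range of $Y$.

It remains to check that $X^\star Y=0$. Put $y(t)=\sum_i(\sigma_A\sigma_Et)^ix_i^\star$ in case (S) and $y(t)=\sum_it^{k-i}x_i^\star$ in case (P). Applying $\star$ to~\eqref{eq:chain} gives $y(t)L(t)=0$. Hence
\[
0=y(t)\big(L(s)-L(t)\big)x(s)=(s-t)\,y(t)Ex(s),
\]
and so $x_i^\star Ex_l=0$ for all $i$ and $l$.
\end{proof}

\begin{theorem}\label{thm:formula}
Let $(A,E)\in\bS$ and $m\ge0$. Then
\[
\delta_m^\bS(A,E)^2=\min\big\{g(X,Y):\ 0\le k\le m,\ (X,Y)\in\cX_k^\bS\big\}.
\]
\end{theorem}

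\begin{proof}
The minimum exists by compactness. For $(X,Y)\in\cX_k^\bS$ write $R_A=(I-YY^*)AX$ and $R_E=(I-YY^*)EX$.

Let $(\Delta_A,\Delta_E)$ be admissible for $\delta_m^\bS$, and let $(X,Y)$ be given by Lemma~\ref{lem:subspaces} for the perturbed pencil. Then $R_A=(I-YY^*)\Delta_AX$, so $a\le\|\Delta_A\|^2$. Similarly $b\le\|\Delta_E\|^2$. Since $\|\Delta_A\|=\|\Delta_E\|$ in case (P), we get $g\le\|\Delta_A\|^2+\|\Delta_E\|^2$ in all cases.

Conversely, let $(X,Y)\in\cX_k^\bS$. By Lemma~\ref{lem:subspaces}, it suffices to find $(\Delta_A,\Delta_E)\in\bS$ with
\[
\Delta_AX=R_A,\qquad\Delta_EX=R_E,\qquad\|\Delta_A\|^2+\|\Delta_E\|^2\le g(X,Y).
\]
In case (U), take $\Delta_A=R_AX^*$ and $\Delta_E=R_EX^*$. In the other cases $X^\star Y=0$ gives $X^\star R_A=X^\star AX$ and $X^\star R_E=X^\star EX$, and we apply Lemma~\ref{lem:parrott} with $Z^*=X^\star$ and $R=R_A$.

In case (S), take $S=\sigma_AR_A^\star$. Then $SX=\sigma_A(X^\star AX)^\star=X^\star R_A$. We obtain $\Delta$ with $\Delta X=R_A$, $\Delta^\star X=\sigma_AR_A$ and $\|\Delta\|=\|R_A\|$. Set $\Delta_A=(\Delta+\sigma_A\Delta^\star)/2$, and construct $\Delta_E$ in the same way.

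In case (P), take $S=R_E^\star$. Then $SX=(X^\star EX)^\star=X^\star R_A$. We obtain $\Delta$ with $\Delta X=R_A$, $\Delta^\star X=R_E$ and $\|\Delta\|^2=\max\{a,b\}$. Set $(\Delta_A,\Delta_E)=(\Delta,\Delta^\star)$.
\end{proof}

\begin{remark}
For $m=0$, Theorem~\ref{thm:formula} gives the expressions underlying the formulas of~\cite[Section 3]{PS}. In case (U) it is a spectral norm version of the familiar description of singular pencils by a zero block. What matters below is that the symmetry enters the constraints only through $X^\star Y=0$, and that this condition survives when both subspaces shrink.
\end{remark}

\section{Reducing the degree of a null vector}\label{sec:reduction}

In this section the pencils are unstructured and have one more column than rows. We remove one row direction $w$ and one column direction $v$ at a time. The first lemma provides a circle of possible choices. For all of them the error is small and essentially confined to one direction $f$, and $f$ is the mean of the directions $v$ that can be removed.

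\begin{lemma}\label{lem:step}
Let $A,E\in\C^{j,j+1}$ with $\|[A\ \ E]\|\le1$. Let $K$ be an integer with $1\le K\le j$, and put $\tau=9eK/j$. Then there are a unit vector $f\in\C^{j+1}$ and continuous functions $v(\zeta)\in\C^{j+1}$ and $w(\zeta)\in\C^j$ on the circle $|\zeta|^2=\tau$ such that
\begin{enumerate}
\item[(i)] $\|w(\zeta)\|=1$, $\|v(\zeta)-f\|\le1/2$, and the mean of $v$ over the circle is $f$;
\item[(ii)] for every $\zeta$ and every $x\perp v(\zeta)$,
\[
|w(\zeta)^*Ax|^2+|w(\zeta)^*Ex|^2\le8\tau\big(|f^*x|^2+9^{-K}\|x\|^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in\C^2$ put $T_u=u_1A^*+u_2E^*$ and $\ell_u=u_1\xi_1+u_2\xi_2$. Note that $\|T_u\|\le\|u\|$.

Suppose first that $T_uw=0$ for some $u\ne0$ and some unit vector $w$. Then $A^*w$ and $E^*w$ are multiples of one unit vector $f$. The constant functions $v=f$ and $w$ satisfy (i), and the left side of (ii) vanishes.

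Otherwise Lemma~\ref{lem:kron}(ii) gives isomorphisms $\varphi,\psi$ with $T_u\varphi(h)=\psi(\ell_uh)$ for all $u$ and $h$. Fix a unit vector $u$ that maximizes $\|\psi(\ell_u^{\,j})\|$, and multiply $\varphi$ and $\psi$ by a common constant so that the maximum is $1$. Let $u'$ be a unit vector orthogonal to $u$, and define
\[
f_i=\psi\big(\ell_u^{\,j-i}\ell_{u'}^{\,i}\big)\quad(0\le i\le j),\qquad
h_i=\varphi\big(\ell_u^{\,j-1-i}\ell_{u'}^{\,i}\big)\quad(0\le i<j).
\]
Then $\|f_0\|=1$, $T_uh_i=f_i$ and $T_{u'}h_i=f_{i+1}$. By the choice of $u$, for every $t\in\C$,
\[
\Big\|\sum_{i=0}^j\binom jit^if_i\Big\|=\big\|\psi(\ell_{u+tu'}^{\,j})\big\|\le(1+|t|^2)^{j/2}\le e^{j|t|^2/2}.
\]
For $i\ge1$, Cauchy's estimate on the circle $|t|^2=i/j$ gives $\binom ji\|f_i\|\le(ej/i)^{i/2}$. Since $\binom ji\ge(j/i)^i$, it follows that $\|f_i\|\le(ei/j)^{i/2}$. In particular,
\begin{equation}\label{eq:decay}
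\|\zeta^{-i}f_i\|\le3^{-i}\qquad\text{for }|\zeta|^2=\tau\text{ and }1\le i\le K .
\end{equation}

Set
\[
f=f_0,\qquad h(\zeta)=\sum_{i=0}^{K-1}\zeta^{-i}h_i,\qquad v(\zeta)=T_uh(\zeta)=\sum_{i=0}^{K-1}\zeta^{-i}f_i .
\]
The mean of $v$ is $f$, and $\|v-f\|\le1/2$ by~\eqref{eq:decay}. Hence $\|h\|\ge\|v\|\ge1/2$, and we put $w=h/\|h\|$. This proves (i).

For (ii), observe that
\[
T_{u'}h=\sum_{i=0}^{K-1}\zeta^{-i}f_{i+1}=\zeta\big(v-f+\zeta^{-K}f_K\big).
\]
Let $x\perp v$, so that $x^*T_uw=0$. As $u,u'$ is an orthonormal basis of $\C^2$,
\[
|w^*Ax|^2+|w^*Ex|^2=|x^*T_uw|^2+|x^*T_{u'}w|^2\le4\tau\big(|f^*x|+3^{-K}\|x\|\big)^2,
\]
which implies (ii).
\end{proof}

With the above choice of $K$ of order $\ln j$, one step adds an error of order $(\ln j)/j$, and these numbers are not summable. The next lemma shows that a good choice of $\zeta$ removes most of the error accumulated in the direction $f$.

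\begin{lemma}\label{lem:potential}
Let $f$ and $v(\zeta)$ be as in Lemma~\ref{lem:step}. Let $B\succeq0$ be of order $j+1$, let $c>0$, and let $p\ge2$ be an integer. Then there is $\zeta$ such that the compression $B'$ of $B+cff^*$ to $v(\zeta)^\perp$ satisfies
\[
\tr(B')^p\le\tr B^p+(9pc/4)^p .
\]
\end{lemma}

\begin{proof}
Put $G=B+cff^*$. The function $G\mapsto\tr G^p$ is convex on the positive semidefinite matrices, so
\begin{equation}\label{eq:add}
\tr G^p\le\tr B^p+pc\,f^*G^{p-1}f .
\end{equation}
The function $v\mapsto v^*G^pv$ is convex and the mean of $v(\zeta)$ is $f$. Hence some $v=v(\zeta)$ satisfies $v^*G^pv\ge f^*G^pf$. Let $e_1,\dots,e_j$ be an orthonormal basis of $v^\perp$ made of eigenvectors of $B'$. By Jensen's inequality and $\|v\|\le3/2$,
\begin{equation}\label{eq:remove}
\tr(B')^p=\sum_i(e_i^*Ge_i)^p\le\sum_ie_i^*G^pe_i=\tr G^p-\frac{v^*G^pv}{\|v\|^2}\le\tr G^p-\frac49f^*G^pf .
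\end{equation}
Combining~\eqref{eq:add} and~\eqref{eq:remove} gives
\[
\tr(B')^p-\tr B^p\le f^*\Big(pc\,G^{p-1}-\frac49G^p\Big)f\le\max_{t\ge0}\,t^{p-1}\Big(pc-\frac49t\Big)=c\Big(\frac{9(p-1)c}4\Big)^{p-1},
\]
and the last number is at most $(9pc/4)^p$.
\end{proof}

\begin{theorem}\label{thm:reduction}
Let $A,E\in\C^{N,N+1}$ with $\|[A\ \ E]\|\le1$, and let $2\le m\le N$. Then there are subspaces $V\subseteq\C^{N+1}$ and $W\subseteq\C^N$ of dimensions $m+1$ and $m$ such that
\[
\|(I-P_W)Ax\|^2+\|(I-P_W)Ex\|^2\le4000\,\frac{\ln^2m}m\,\|x\|^2\qquad\text{for all }x\in V .
\]
\end{theorem}

\begin{proof}
For $m\le7$ the right side is at least $2\|x\|^2$, and any subspaces will do. Let $m\ge8$ and put
\[
p=\lceil2\ln m\rceil,\qquad K_j=\lceil\ln j\rceil,\qquad c_j=72eK_j/j .
\]
For $j=N,N-1,\dots,m$ we construct subspaces $V_j$ and $W_j$ of dimensions $j+1$ and $j$, and a positive semidefinite operator $B_j$ on $V_j$, such that for all $x\in V_j$
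\begin{align}
\|(I-P_{W_j})Ax\|^2+\|(I-P_{W_j})Ex\|^2&\le x^*B_jx+\|x\|^2\sum_{i=j+1}^Nc_i9^{-K_i},\label{eq:inv1}\\
\tr B_j^p&\le\sum_{i=j+1}^N(9pc_i/4)^p .\label{eq:inv2}
\end{align}
We start with $V_N=\C^{N+1}$, $W_N=\C^N$ and $B_N=0$.

Suppose that the construction has reached some $j>m$. Apply Lemma~\ref{lem:step} with $K=K_j$ to the maps $P_{W_j}A$ and $P_{W_j}E$ from $V_j$ to $W_j$, written in orthonormal bases. The norm hypothesis is inherited, and $8\tau=c_j$. Choose $\zeta$ by Lemma~\ref{lem:potential} with $B=B_j$ and $c=c_j$, and set
\[
V_{j-1}=V_j\ominus\C v(\zeta),\qquad W_{j-1}=W_j\ominus\C w(\zeta),\qquad B_{j-1}=B' .
\]
Then~\eqref{eq:inv2} holds for $j-1$. Moreover,
\[
\|(I-P_{W_{j-1}})Ax\|^2=\|(I-P_{W_j})Ax\|^2+|w(\zeta)^*Ax|^2,
\]
and the same holds for $E$. Thus Lemma~\ref{lem:step}(ii) gives~\eqref{eq:inv1} for $j-1$.

It remains to estimate the sums at $j=m$. Put $\gamma=392(\ln m)/m$. Since $K_i\le2\ln i$ and $(\ln t)/\sqrt t$ decreases for $t\ge8$, we have $c_i\le\gamma\sqrt{m/i}$ for $i>m$. Also $4\le p\le\frac52\ln m$ and $m^{1/p}\le\sqrt e$. From $\sum_{i>m}(m/i)^2\le m$ and~\eqref{eq:inv2} we get
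\[
\|B_m\|\le(\tr B_m^p)^{1/p}\le\frac{9p\gamma}4\,m^{1/p}\le9.3\,\gamma\ln m .
\]
Finally $9^{-K_i}\le i^{-2}$, so the sum in~\eqref{eq:inv1} is at most $\gamma/m\le0.1\,\gamma\ln m$. The two terms add up to less than $10\gamma\ln m\le4000(\ln^2m)/m$. Take $V=V_m$ and $W=W_m$.
\end{proof}

\section{Structured distance to singularity}\label{sec:main}

\subsection{Size-independent convergence}

We now combine Theorems~\ref{thm:formula} and~\ref{thm:reduction}. No attempt has been made to optimize the constant.

\begin{theorem}\label{thm:main}
Let $\bS$ be as in Definition~\ref{def:S}, let $(A,E)\in\bS$ be of any size, and let $m\ge2$. Then
\[
\delta^\bS(A,E)^2\le\delta_m^\bS(A,E)^2\le\delta^\bS(A,E)^2+8000\,\frac{\ln^2m}m\,\|[A\ \ E]\|^2 .
\]
In particular,
\begin{equation}\label{eq:additive}
0\le\delta_m^\bS(A,E)-\delta^\bS(A,E)\le90\,\frac{\ln m}{\sqrt m}\,\|[A\ \ E]\| .
\end{equation}
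\end{theorem}

\begin{proof}
The first inequality is clear. For the second we may assume that $\|[A\ \ E]\|=1$. Since $\delta^\bS=\delta_{n-1}^\bS$, Theorem~\ref{thm:formula} gives $N\le n-1$ and $(X,Y)\in\cX_N^\bS$ with $g(X,Y)=\delta^\bS(A,E)^2$. If $N\le m$, then $\delta_m^\bS(A,E)=\delta^\bS(A,E)$.

Let $N>m$ and $\mu=4000(\ln^2m)/m$. Apply Theorem~\ref{thm:reduction} to $Y^*AX,\ Y^*EX\in\C^{N,N+1}$, and let $X_1$ and $Y_1$ be orthonormal bases of the resulting subspaces. Put $X'=XX_1$ and $Y'=YY_1$. In cases (S) and (P) we have $(X')^\star Y'=X_1^\star X^\star YY_1=0$. Hence $(X',Y')\in\cX_m^\bS$ in all cases. In the decomposition
\[
(I-Y'Y'^*)AX'=(I-YY^*)AXX_1+Y(I-Y_1Y_1^*)(Y^*AX)X_1
\]
the two terms have orthogonal ranges, so $a(X',Y')\le a(X,Y)+\mu$. In the same way $b(X',Y')\le b(X,Y)+\mu$. Therefore $g(X',Y')\le g(X,Y)+2\mu$, and Theorem~\ref{thm:formula} completes the proof.
\end{proof}

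\begin{remark}
Theorem~\ref{thm:main} has content even when $\delta^\bS(A,E)=0$. Every singular pencil in $\bS$ with $\|[A\ \ E]\|\le1$ lies within $\varepsilon<1/2$ of a pencil in $\bS$ that has a minimal index of order at most $\varepsilon^{-2}\ln^2(1/\varepsilon)$, whatever its size.
\end{remark}

\begin{remark}
The spectral norm used in~\cite{PS} is what makes the question nontrivial. In the Frobenius norm, setting one column of the pencil to zero shows that the unstructured distance is always at most $\|[A\ \ E]\|_F/\sqrt n$. There is no such bound here: the pencil $I+s\,0$ has distance $1$ for every $n$.
\end{remark}

\subsection{Optimality of the rate}

The next result shows that Theorem~\ref{thm:main} is sharp up to the logarithmic factor, for each structure. Its proof uses the commutation calculus behind Bombieri's inequality~\cite{BBEM}.

\begin{theorem}\label{thm:sharp}
Let $m\ge1$ and $n=4m+1$, and let $\bS$ be as in Definition~\ref{def:S}. There is a nonzero pair $(A,E)\in\bS$ with
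\[
\delta^\bS(A,E)=0\qquad\text{and}\qquad\delta_m^\bS(A,E)^2\ge\frac{\|[A\ \ E]\|^2}{3(m+2)} .
\]
\end{theorem}

\begin{proof}
Give the polynomials in $\xi_1,\xi_2$ the inner product in which the monomials $\xi_1^i\xi_2^l/\sqrt{i!\,l!}$ are orthonormal. Then multiplication by $\xi_i$ is the adjoint of $\partial_i=\partial/\partial\xi_i$. Moreover, $\partial_i\xi_l-\xi_l\partial_i$ is the identity for $i=l$ and zero otherwise, and $\xi_1\partial_1+\xi_2\partial_2=d$ on $\cH_d$.

Let $N=2m$, and let $F_i\in\R^{N,N+1}$ be the matrix of $N^{-1/2}\partial_i:\cH_N\to\cH_{N-1}$ in these bases. Then
\[
F_1^TF_1+F_2^TF_2=I,\qquad F_1F_1^T+F_2F_2^T=(1+1/N)I .
\]
In case (S) put
\[
A=\begin{bmatrix}0&F_1\\ \sigma_AF_1^T&0\end{bmatrix},\qquad E=\begin{bmatrix}0&F_2\\ \sigma_EF_2^T&0\end{bmatrix},
\]
and in case (U) use the same pair with both signs positive. In case (P) put
\[
A=\begin{bmatrix}0&F_1\\ F_2^T&0\end{bmatrix},\qquad E=A^T .
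\]
Then $(A,E)\in\bS$ and $\|[A\ \ E]\|^2=1+1/N\le3/2$. The pencil is singular, because $F_1+sF_2$ has more columns than rows.

Let $x$ be a vector-valued homogeneous polynomial of degree $m$ in two new variables $s_1,s_2$, with the analogous inner product. Put $y_i=\partial x/\partial s_i$, so that $\|y_1\|^2+\|y_2\|^2=m\|x\|^2$. For any matrices $B_1,B_2$ of matching size, the commutation rules give
\begin{equation}\label{eq:fock}
\|(s_1B_1+s_2B_2)x\|^2=\sum_i\|B_ix\|^2+\sum_{i,l}\langle B_iy_l,B_ly_i\rangle .
\end{equation}
For $B_i=F_i$, the first sum is $\|x\|^2$ and the second is
\[
\frac1N\Big(\|\xi_1y_1+\xi_2y_2\|^2-m\|x\|^2\Big)\ge-\frac12\|x\|^2 .
\]
For $B_i=F_i^T$, the first sum is at least $\|x\|^2$ and the second is
\[
\frac1N\Big(\|\partial_1y_1+\partial_2y_2\|^2+m\|x\|^2\Big)\ge0 .
\]
Changing the signs of $s_1,s_2$ or exchanging them preserves the norm. We can therefore apply these estimates to the two blocks of the pencil, and in every case
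\[
\|(s_1A+s_2E)x\|^2\ge\tfrac12\|x\|^2 .
\]

Suppose now that $(A-\Delta_A)+s(E-\Delta_E)$ has a null vector of degree at most $m$, and let $x$ be its homogenization of degree $m$. Since $\|s_1x\|^2+\|s_2x\|^2=(m+2)\|x\|^2$,
\[
\tfrac12\|x\|^2\le\|(s_1\Delta_A+s_2\Delta_E)x\|^2\le\big(\|\Delta_A\|^2+\|\Delta_E\|^2\big)(m+2)\|x\|^2 .
\]
Hence $\delta_m^\bS(A,E)^2\ge1/(2(m+2))$, which gives the assertion.
\end{proof}

\section{Approximation schemes}\label{sec:alg}

We assume that $n\ge2$ and that the pencil has been scaled so that $\|[A\ \ E]\|\le1$. For $\varepsilon\in(0,1/2)$, let $m$ be the least integer $m\ge2$ with $90(\ln m)/\sqrt m\le\varepsilon/2$. Then $m=O(\varepsilon^{-2}\ln^2(1/\varepsilon))$, and~\eqref{eq:additive} gives
\begin{equation}\label{eq:half}
\delta^\bS(A,E)\le\delta_m^\bS(A,E)\le\delta^\bS(A,E)+\varepsilon/2 .
\end{equation}
The problem in Theorem~\ref{thm:formula} is not convex. However, it depends on $(X,Y)$ only through $O(m^2)$ quadratic forms, and both algorithms use this fact.

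\subsection{A deterministic polynomial-time scheme}

\begin{theorem}\label{thm:ptas}
Let $\bS$ be as in Definition~\ref{def:S}. Let $(A,E)\in\bS$ have entries in $\Q+i\Q$ and satisfy $\|[A\ \ E]\|\le1$, and let $\varepsilon\in(0,1/2)$ be rational. A rational number $t$ with
\[
\delta^\bS(A,E)\le t\le\delta^\bS(A,E)+\varepsilon
\]
can be computed deterministically in time $n^{O(\varepsilon^{-4}\ln^4(1/\varepsilon))}$ times a polynomial in the length of the input.
\end{theorem}

\begin{proof}
Let $t\ge0$ be rational. By Theorem~\ref{thm:formula}, $\delta_m^\bS(A,E)\le t$ if and only if, for some $k\le\min\{m,n-1\}$, the equations~\eqref{eq:constr} and
\begin{gather*}
B_A=Y^*AX,\qquad\alpha^2I-X^*A^*AX+B_A^*B_A=C_A^*C_A,\\
B_E=Y^*EX,\qquad\beta^2I-X^*E^*EX+B_E^*B_E=C_E^*C_E,\\
\alpha^2+\beta^2+\omega^2=t^2
\end{gather*}
have a common solution. The unknowns are the complex matrices $X,Y,B_A,B_E$, the complex square matrices $C_A,C_E$, and the real numbers $\alpha,\beta,\omega$. In case (P) we add the equation $\alpha=\beta$.

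Taking real and imaginary parts and clearing denominators gives $O(m^2)$ equations of degree at most two in $O(n^2)$ real unknowns. Lemma~\ref{lem:GP} decides their solvability in time $n^{O(m^2)}$ times a polynomial in the input length. Bisection on $[0,2]$ then finds $t$ with $\delta_m^\bS\le t\le\delta_m^\bS+\varepsilon/2$, and~\eqref{eq:half} finishes the proof.
\end{proof}

\subsection{A scheme with logarithmically many matrix-vector products}

To make the exponent of $n$ independent of $\varepsilon$, we replace the space of unknowns by a subspace of bounded dimension. The construction is a finite version of the argument that shows joint essential numerical ranges to be convex~\cite{LP}.

Let $H_1,\dots,H_q$ be real symmetric matrices of order $D$ with $\|H_i\|\le1$. Put $Q(z)=(z^TH_iz)_{i=1}^q$, and for a subspace $Z\subseteq\R^D$ put $Z^+=Z+\sum_iH_iZ$. Fix $\eta\in(0,1)$, let $J=\lceil\eta^{-2}\rceil$, and let $\theta_1,\theta_2,\dots$ run cyclically through an $\eta$-net of the unit sphere of $\R^q$ with $M$ elements.

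Starting from $Z_0=\{0\}$, for $t=1,\dots,JM$ choose a unit vector $u_t\perp Z_{t-1}^+$ such that
\begin{equation}\label{eq:ut}
\theta_t^TQ(u_t)\ge\theta_t^TQ(u)-\eta\qquad\text{for all unit vectors }u\perp Z_{t-1}^+,
\end{equation}
and set $Z_t=Z_{t-1}^++\R u_t$. Let $Z=Z_{JM}$. If $Z_{t-1}^+=\R^D$ at some step, stop and let $Z=\R^D$. In both cases $\dim Z\le(q+2)^{JM}$, a bound that does not involve $D$.

\begin{lemma}\label{lem:kernel}
For every $z\in\R^D$ with $\|z\|\le1$ there is $z'\in Z$ with $\|z'\|\le1$ and $\|Q(z)-Q(z')\|\le5\sqrt q\,\eta$.
\end{lemma}

\begin{proof}
We may assume that the construction did not stop early. The $J$ spaces $Z_{r+M}\ominus Z_r$, for $r=0,M,\dots,(J-1)M$, are mutually orthogonal. For one of these $r$ we can therefore write $z=z_1+z_2+z_3$ with
\[
z_1\in Z_r,\qquad z_2\in Z_{r+M}\ominus Z_r,\qquad z_3\perp Z_{r+M},\qquad\|z_2\|\le\eta .
\]
Since $H_iz_1\in Z_{r+1}$, we have $Q(z_1+z_3)=Q(z_1)+Q(z_3)$. This vector is within $2\sqrt q\,\eta$ of $Q(z)$. If $z_3=0$, take $z'=z_1$.

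Otherwise $\hat z=z_3/\|z_3\|$ is an admissible choice of $u$ in~\eqref{eq:ut} for all $t$ with $r<t\le r+M$. Every unit vector $\theta\in\R^q$ is within $\eta$ of $\theta_t$ for one of these $t$, and then
\[
\theta^TQ(\hat z)\le\theta^TQ(u_t)+3\sqrt q\,\eta .
\]
By the separation theorem, $Q(\hat z)$ is within $3\sqrt q\,\eta$ of a convex combination $\sum_t\kappa_tQ(u_t)$ over these $t$. Put $z'=z_1+\|z_3\|\sum_t\sqrt{\kappa_t}\,u_t$. The vectors $z_1,u_{r+1},\dots,u_{r+M}$ are mutually orthogonal, both in the usual sense and with respect to each $H_i$. Hence $\|z'\|\le1$ and
\[
Q(z')=Q(z_1)+\|z_3\|^2\sum_t\kappa_tQ(u_t),
\]
which proves the bound.
\end{proof}

In the next theorem we count exact real arithmetic operations, square roots, comparisons and Gaussian samples.

\begin{theorem}\label{thm:matvec}
There are a function $\Gamma$ and a randomized algorithm with the following property. Let $\bS$ be as in Definition~\ref{def:S}, let $(A,E)\in\bS$ satisfy $\|[A\ \ E]\|\le1$, and let $\varepsilon\in(0,1/2)$. The algorithm uses at most $\Gamma(\varepsilon)\ln n$ products of $A,E,A^*,E^*$ with vectors and at most $\Gamma(\varepsilon)\,n\ln n$ other operations. It returns a pair $(X,Y)\in\cX_k^\bS$ with $k\le m$ such that, with probability at least $0.9$,
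\[
\delta^\bS(A,E)\le\sqrt{g(X,Y)}\le\delta^\bS(A,E)+\varepsilon .
\]
\end{theorem}

\begin{proof}
The left inequality always holds, by Theorem~\ref{thm:formula}. Below, $O_m(\cdot)$ hides constants that depend only on $m$, and $\eta$ is a small number to be chosen in terms of $\varepsilon$.

Fix $k\le\min\{m,n-1\}$. Collect the real and imaginary parts of the entries of $(X,Y)/\sqrt{2k+1}$ in a vector $z\in\R^D$, where $D=2n(2k+1)$. Points of $\cX_k^\bS$ give unit vectors. Consider the matrices
\[
X^*X,\quad Y^*Y,\quad X^\star Y,\quad X^*A^*AX,\quad X^*E^*EX,\quad Y^*AX,\quad Y^*EX,
\]
where the third is omitted in case (U). After division by $2k+1$, the real and imaginary parts of their entries are $q=O(m^2)$ quadratic forms $z^TH_iz$ with $\|H_i\|\le1$. A product with $H_i$ costs $O(1)$ products with $A,E,A^*,E^*$ and $O_m(n)$ other operations. On the unit ball, $g$ and the residuals of~\eqref{eq:constr} are Lipschitz functions of $Q(z)$, with constants $O_m(1)$.

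Construct the subspace $Z$ as above. Each $u_t$ is obtained by applying Lemma~\ref{lem:power} to the compression of $\sum_i(\theta_t)_iH_i+\sqrt q\,I$ to $(Z_{t-1}^+)^\perp$. This matrix is positive semidefinite and has norm at most $2\sqrt q$. The number of such calls, over all $k$, is bounded in terms of $m$ and $\eta$. Thus, with a number of steps proportional to $\ln n$ in each call, \eqref{eq:ut} holds in all of them with probability at least $0.9$. We assume that it does.

Next search an $\eta$-net of the unit ball of $Z$. Its size is bounded in terms of $m$ and $\eta$. If $\cX_k^\bS\ne\emptyset$, then by Lemma~\ref{lem:kernel} the net contains a point that satisfies~\eqref{eq:constr} up to $O_m(\eta)$ and has
\[
g\le\min_{\cX_k^\bS}g+O_m(\eta).
\]
Among all net points, for all $k$, that satisfy~\eqref{eq:constr} up to this tolerance, choose one that minimizes $g$ up to an error $\eta$. (If there is none, which can happen only in the failure event, return any element of $\cX_0^\bS$.)

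Finally apply the Gram--Schmidt process. In case (U) apply it to $X$ and to $Y$ separately. In cases (S) and (P) apply it to $[X\ \ Y]$ if $\star=*$, and to $[\overline X\ \ Y]$ if $\star=T$. For small $\eta$ this moves $(X,Y)$ by $O_m(\eta)$ to a point of $\cX_k^\bS$, and changes $g$ by $O_m(\eta)$. By Theorem~\ref{thm:formula}, the result satisfies
\[
g(X,Y)\le\delta_m^\bS(A,E)^2+O_m(\eta).
\]
Choose $\eta$ so that the last term is at most $\varepsilon^2/4$, and use~\eqref{eq:half}. The stated operation counts follow, since $m$ and $\eta$ depend only on $\varepsilon$.
\end{proof}

\begin{remark}
The output also determines a nearly optimal singular pencil. The construction in the proof of Theorem~\ref{thm:formula} turns $(X,Y)$ into a singular pencil in $\bS$ at distance at most $\sqrt{g(X,Y)}$ from $A+sE$. The function $\Gamma$ obtained above is an iterated exponential in $1/\varepsilon$.
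\end{remark}

\section{Conclusion}

For complex pencils that are unstructured or have one of the symmetries in Definition~\ref{def:S}, the distance to a common null space is the first term of a sequence that converges to the structured distance to singularity at a rate independent of the size. The worst-case error of the $m$th term, relative to the norm of the pencil, lies between constant multiples of $m^{-1/2}$ and $m^{-1/2}\ln m$. As a result, the distance in the spectral norm can be computed in polynomial time to any fixed additive accuracy relative to that norm.

We have not settled whether the logarithm is needed. Real perturbations, matrix polynomials of higher degree and algorithms with a moderate dependence on the accuracy are also left for further work.

\end{document}
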